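# Universality of Affine Feedback Policies in Robust Control with Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Optimization over affine disturbance feedback policies decomposes into many control problems that share the same dynamics and are coupled through constraint tightening. We ask which polytopes can occur as the set of admissible policies, and show that all rational polytopes do. There is one plant, with 13 states and a scalar disturbance, whose policy set can be made affinely isomorphic to any polytope given by integer inequalities in the unit cube. Only the right-hand sides of the constraints vary with time, within a fixed list of 18 vectors, and the horizon $N$ is nearly linear in the number of nonzero coefficients times their bit length. Solving this control problem to high accuracy is therefore as hard as general sparse linear programming with bounded variables. Deciding its feasibility to inverse polynomial accuracy in time $O(N^{2-\delta})$ would also give an exponential improvement on exhaustive search for satisfiability of general Boolean formulas. Universality persists for one fully time-invariant problem with 49 states, if the initial state carries $O(N)$ bits. With time-varying matrices, two states suffice to obtain every polytope in the unit cube as a projection of the admissible nominal inputs, one coordinate per stage, and one state does not.

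**Keywords** Robust control · predictive control · affine policies · linear programming · universality · computational complexity

## 1 Introduction

*Structure in robust predictive control*

In a constrained linear control problem without disturbances, the past and the future interact only through the state. For fixed dimensions, this gives interior-point iterations whose cost is linear in the horizon $N$ [16]. With a linear objective, the whole problem can be solved to high accuracy in nearly linear time [8].

When bounded disturbances are present, a standard approach is to make each input an affine function of the earlier disturbances [3, 9]. Goulart, Kerrigan and Ralph [10] showed that, for disturbances generated by a hypercube, the resulting problem splits into a nominal control problem and one perturbation subproblem per scalar disturbance. They used this to reduce the cost of an interior-point iteration from $O(N^6)$ to $O(N^3)$. For disturbances in a Euclidean ball, Leeman et al. [13] later gave a different method with $O(N^2)$ work per iteration.

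The perturbation subproblems all have the same dynamics and differ only in when and where they start. One might expect so repetitive a structure to produce a narrow class of feasible sets. We therefore ask: *which polytopes occur as the set of admissible affine policies of a fixed plant, and how long a horizon do they require?*

*Universal families of linear programs*

Similar questions have been answered for network problems. Itai [12] reduced linear programming to two-commodity flow. Ding, Kyng and Zhang [7] made the reduction nearly linear and stable under approximation. De Loera and Onn [6] represented every rational polytope as a three-way transportation polytope with one side of length three. These are the closest precedents for our results.

In control, inverse parametric optimization realizes a given piecewise affine map as an optimizer [11], but the dimensions and matrices of the problem depend on the map. We know of no earlier universality result for the policies of a fixed plant.

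*What the perturbation subproblems can compute*

We use the subproblems as a memory. Each of a chosen set of disturbance responses stores one variable of a linear program, together with a binary label. The constraints force every response to read its own label and to compute its contribution to a row of the program. The constraint tightening then adds these contributions. This leads to four results.

1. For one fixed plant with time-varying right-hand sides, the policy set can be made affinely isomorphic to any rational polytope, with a nearly linear horizon (Theorem 1). Approximate policies give approximate solutions of the linear program (Corollary 1).
2. The isomorphism can also be obtained for one time-invariant problem of the form in [10], by varying only the horizon and an initial state with $O(N)$ bits (Theorem 2). No fixed undisturbed problem has this property (Proposition 2).
3. For the plant in item 1, a feasibility test of inverse polynomial accuracy running in time $O(N^{2-\delta})$ would give an exponential speedup for formula satisfiability (Theorem 3). This applies to every class of policies containing the affine ones.
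4. With time-varying matrices, and with projection onto nominal inputs at distinct stages in place of isomorphism, universality begins at exactly two states (Theorem 4 and Proposition 2).

*Contents*

Section 2 defines the problems. Section 3 constructs the plant and determines its admissible policies. Section 4 proves universality, and Section 5 draws the computational consequences. Section 6 treats small state dimensions, and Section 7 concludes. Three technical lemmas are proved in the appendix.

*Notation:* Vector inequalities and $\operatorname{abs}(\cdot)$ are componentwise. We write $\mathbf 1$ for a vector of ones and $e_1$ for the first unit vector. Two polytopes are *affinely isomorphic* if an affine map restricts to a bijection between them. Boolean formulas use negation and binary conjunction and disjunction.

## 2 Problem Statement

### 2.1 Admissible Policies

Let $x_i\in\mathbb R^n$, $u_i\in\mathbb R^m$ and $d_i\in\mathbb R^l$ satisfy

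$$x_{i+1}=Ax_i+Bu_i+Ed_i,\qquad x_0=x,\qquad \|d_i\|_\infty\le1, \tag{1}$$

and impose the constraints

$$Cx_i+Du_i\le b_i\quad(0\le i<N),\qquad Yx_N\le z. \tag{2}$$

We call $(A,B,E,C,D,Y,z)$ the *plant* and $\mathbf b=(b_0,\dots,b_{N-1})$ the *schedule*. In [10] the schedule is constant. Letting it vary changes only the right-hand side of the quadratic program studied there.

An affine policy $(\mathbf U,\mathbf v)$ has the form

$$u_i=v_i+\sum_{j<i}U_{i,j}d_j .$$

It is *admissible* if (2) holds for all disturbances, and $\Pi_N(x,\mathbf b)$ denotes the set of admissible policies. It is *$\varepsilon$-admissible* if no inequality in (2) is ever violated by more than $\varepsilon$.

Let $\hat x_i$ be the nominal state, and let $(x_i^k,u_i^k)$ be the response to the $k$th scalar disturbance. As in [10], the constraint at stage $i$ holds robustly exactly when

$$C\hat x_i+Dv_i+\sum_k\operatorname{abs}(Cx_i^k+Du_i^k)\le b_i. \tag{3}$$

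The terminal constraint has the same form.

### 2.2 Target Polytopes

Every rational polytope is affinely isomorphic to one of the form

$$\mathcal P=\{\theta\in[0,1]^P\mid G\theta\le g\},\qquad G\in\mathbb Z^{Q\times P},\quad g\in\mathbb Z^Q. \tag{4}$$

Let $\tau\ge1$ be an integer such that all entries of $G$ and $g$ are smaller than $2^\tau$ in absolute value. Let $K$ be $P+Q$ plus the number of nonzero entries of $G$.

By adding variables constrained to be zero, we may assume that $P=2^\kappa$ with $\kappa\ge1$. This changes $K$ by at most a constant factor. The variables are then indexed by *labels* $p\in\{0,1\}^\kappa$.

## 3 A Programmable Plant

### 3.1 Registers and Instructions

The state is $x=(\xi,\sigma)\in\mathbb R^{12}\times\mathbb R$, where

$$\xi=(\mu,w,\bar a,\bar h,a,h,r,y),\qquad y\in\mathbb R^5 .$$

We call the components of $\xi$ *registers*. The first four will store a mass, a value and a label, and the others are working space. The input is $u\in\mathbb R^{12}$, the disturbance is scalar, and the dynamics are

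$$x_{i+1}=(u_i,d_i),\qquad x_0=0. \tag{5}$$

Thus $u$ is the next register vector, which we also write as $\xi^+$. Put $\omega_i=(1+\sigma_i)/2$. The numbers $\omega_1,\dots,\omega_{N-1}$ range freely over $[0,1]$, and an affine policy is precisely a choice of each $\xi_{i+1}$ as an affine function of $\omega_1,\dots,\omega_i$.

Let $S$ exchange the first two coordinates of $y$. With the abbreviation $\beta=(4a^+-a)/3$, define the *digit constraints*

$$0\le\beta\le\mu,\qquad 16h^+\ge h+9\beta,\qquad 16h^+\ge h+6a+15\beta-6\mu. \tag{6}$$

Table 1 lists 18 *instructions*. Each consists of homogeneous linear conditions on $(\omega,\xi,\xi^+)$, and two carry a further inequality called a *check*.

**Table 1** The instructions. A register whose successor does not appear is required to keep its value.

| Instruction | Conditions | Check |
|---|---|---|
| READ | $y^+=\omega e_1$ | |
| UNIT | $y^+=\mu e_1$ | |
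| FETCH | $y^+=we_1$ | |
| HALVE | $y^+=y/2$ | |
| SWAP | $y^+=Sy$ | |
| ROTATE | $y^+=(y_2,y_3,y_4,y_5,y_1)$ | |
| DROP | $y^+=y_1e_1$ | |
| ADD$_\rho$, for $\rho\in\{\mu,\bar a,\bar h,r\}$ | $\rho^+=\rho+y_1$ | |
| SUB | $r^+=r-y_1$ | |
| CHOOSE | $w\le w^+\le w+y_1$ | |
| PASS | (6) | |
| SWITCH | (6), $\ \Vert y^+-y\Vert_\infty\le\beta$, $\ \Vert y^+-Sy\Vert_\infty\le\mu-\beta$ | |
| CLOSE | $a=\bar a,\ h=\bar h,\ a^+=h^+=0$ | |
| TEST | $r^+=\mu$ | $r\le1$ |
| VETO | | $y_1\le0$ |

To form $(C,D)$, write the conditions and checks of each instruction as inequalities in $(x,u)$, clear denominators, and stack them. Append the box constraints

$$\xi\in[0,2]^{12},\qquad |\sigma|\le1,\qquad u\in[0,2]^{12}. \tag{7}$$

The terminal constraint consists of the first two parts of (7).

Let $b^\emptyset$ be an integer right-hand side that enforces (7) and makes all other rows redundant. For an instruction $I$, obtain $b^I$ from $b^\emptyset$ by restoring the right-hand sides of the rows belonging to $I$. A word $I_0\cdots I_{N-1}$ then defines the schedule $b_i=b^{I_i}$.

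We denote this plant by $\Sigma$. It has $A=0$, and both $D$ and $E$ have full column rank, so it meets the stabilizability and rank assumptions of [10].

### 3.2 Storing and Reading Labels

A label $p\in\{0,1\}^\kappa$ is stored as the point $(\alpha_p,\alpha_p^2)$ on a parabola, where

$$\alpha_p=3\sum_{j=1}^{\kappa}p_j4^{\,j-\kappa-1}\in[0,1).$$

The next lemma, proved in Appendix A.1, shows that linear inequalities can recover the digits.

**Lemma 1** *Let $\mu\ge0$ and $p\in\{0,1\}^\kappa$. There is exactly one sequence $(a_j,h_j)_{j=0}^\kappa$ that starts at $(0,0)$, ends at $\mu(\alpha_p,\alpha_p^2)$, and satisfies (6) at each step. It lies in $[0,\mu]^2$, and its $j$th step has $\beta=\mu p_j$.*

The last two inequalities in (6) come from McCormick's lower bounds on a product [14]. A related digit-by-digit computation of a square appears in [18].

The *loading block* for label $p$ is the following word:

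1. READ, then $\kappa$ copies of HALVE, then ADD$_\mu$ and CHOOSE.
2. A further $4\kappa$ copies of HALVE. The $j$th is followed by ADD$_{\bar a}$ if the $j$th binary digit of $\alpha_p$ is one, and by ADD$_{\bar h}$ if the $j$th binary digit of $\alpha_p^2$ is one.

If its READ sees $\omega=1$, this block adds $2^{-\kappa}(1,t,\alpha_p,\alpha_p^2)$ to $(\mu,w,\bar a,\bar h)$, with a free choice of $t\in[0,1]$. If it sees $\omega=0$, it adds nothing.

A *scan* consists of exactly $\kappa$ *digit steps*, each a PASS or a SWITCH, interleaved with any number of SWAP, ROTATE and DROP instructions and followed by CLOSE.

A *program* consists of one idle HALVE at stage zero, the loading blocks of all $P$ labels, and a *body*. The body is any concatenation of scans and single instructions from the list

UNIT, FETCH, HALVE, SWAP, ROTATE, DROP, ADD$_r$, SUB, TEST, VETO.

The length $N$ of a program is at least $2^\kappa$.

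### 3.3 The Policies of a Program

Fix a program. A *run* for a sequence $\omega$ is a sequence $\xi_0=0,\xi_1,\dots,\xi_N$ satisfying the conditions of its instructions. The checks and the box (7) are not part of this definition.

Let $i_p$ be the stage of the READ in loading block $p$. Let $\omega^p$ be one at stage $i_p$ and zero at all other stages in $\{1,\dots,N-1\}$.

**Lemma 2** *If $\omega_{i_p}=0$ for every $p$, the only run is zero. The runs for $\omega^p$ form a family $\xi^p(t)$, $t\in[0,1]$, which is affine in $t$ and has the following properties.*

*(i) It vanishes at all stages $i\le i_p$. Throughout the body, $(\mu,w,\bar a,\bar h)=2^{-\kappa}(1,t,\alpha_p,\alpha_p^2)$.*

*(ii) A SWITCH at the $j$th digit step of a scan applies $S^{p_j}$ to $y$.*

*(iii) All registers other than $r$ and $y$ stay in $[0,2^{-\kappa}]$. The values of $y$ produced by block $p$ lie in $[0,1]^5$, those produced by other loading blocks vanish, and those in the body lie in $[0,2^{-\kappa}]^5$.*

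*Proof* Consider $\omega^p$. The statements about loading follow from the description of the blocks, and the body preserves the first four registers.

Each scan starts with $a=h=0$ and ends with CLOSE. Lemma 1 therefore determines $a$ and $h$ throughout the scan and gives $\beta=\mu p_j$ at digit step $j$.

At the start of the body, $y\in[0,\mu]^5$. For such $y$, the conditions of SWITCH are equivalent to $y^+=y$ when $\beta=0$, and to $y^+=Sy$ when $\beta=\mu$. Every instruction of the body thus determines $y^+$ and $r^+$ and preserves $y\in[0,\mu]^5$. These updates are linear maps independent of $t$, so the run exists, is determined by $t$, and is affine in $t$.

If every READ sees zero, all registers vanish after loading. The same argument with $\mu=0$ shows that they remain zero. ∎

**Proposition 1** *Suppose that $r$ stays in $[0,2^{1-\kappa}]$ in every run $\xi^p(t)$. Then the admissible affine policies are exactly*

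$$\xi(\omega)=\sum_p\omega_{i_p}\,\xi^p(\theta_p), \tag{8}$$

*where $\theta\in[0,1]^P$ is such that $\sum_p\xi^p(\theta_p)$ passes all checks. The map $\theta\mapsto(\mathbf U,\mathbf v)$ is affine and injective.*

*Proof* Under an admissible affine policy, $\xi(\omega)$ is affine in $\omega$ and is a run for every $\omega$. By Lemma 2, it vanishes whenever all $\omega_{i_p}$ vanish, and it equals some $\xi^p(\theta_p)$ at $\omega^p$. Hence it has the form (8). Taking $\omega=\sum_p\omega^p$ shows that the sum passes the checks.

Conversely, (8) is causal by Lemma 2(i). It satisfies the conditions of all instructions, since these are homogeneous linear conditions and involve $\omega$ only at the stages $i_p$. It satisfies (7) by Lemma 2(iii) and the assumption on $r$. Each check is an upper bound on a register that is nonnegative in every $\xi^p(\theta_p)$, so its worst case has all $\omega_{i_p}=1$.

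Finally, the $w$-component of $U_{N-1,i_p-1}$ equals $2^{-\kappa-1}\theta_p$, which gives injectivity. ∎

## 4 Realizing Every Polytope

### 4.1 Evaluating the Rows of a Linear Program

A *selector* for a function $\varphi:\{0,1\}^\kappa\to\{0,1\}$ is a concatenation of scans and SWAP, ROTATE and DROP instructions with the following property. For every label $p$, when SWITCH acts as in Lemma 2(ii), it takes $y=e_1$ to a vector with first coordinate $\varphi(p)$.

The next lemma is proved in Appendix A.2. Its second part uses Barrington's theorem [2].

**Lemma 3** *The indicator of a single label has a selector of length $O(\kappa)$. A formula of depth $\Delta$ has a selector of length $O(4^\Delta\kappa)$, constructible in time polynomial in $4^\Delta\kappa$.*

We can also multiply by a constant $\gamma\in(-1,1)$ with $k$ binary digits. Perform $k$ copies of HALVE. If the $j$th digit of $|\gamma|$ is one, follow the $j$th copy by ADD$_r$ when $\gamma>0$, or by SUB when $\gamma<0$. This word, denoted MUL$(\gamma)$, adds $\gamma$ times the initial value of $y_1$ to $r$.

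**Theorem 1** *For every polytope (4) there is a schedule $\mathbf b$, with entries among the 18 vectors $b^I$, such that the policy set $\Pi_N(0,\mathbf b)$ of the plant $\Sigma$ is affinely isomorphic to $\mathcal P$.*

*(i) One can take $N=O(K(\tau+\kappa))$ and construct the schedule in time $N\log^{O(1)}N$.*

*(ii) Suppose that, for each row $q$, every binary digit of the positive and negative parts of $G_{qp}$ is given by a formula of depth at most $\Delta$ in $p$. Then one can instead take $N=O(P\kappa+Q\tau(\tau+4^\Delta\kappa))$.*

*Proof* Write each row as a sum of terms,

$$G_{qp}=\sum_k\gamma_{qk}\varphi_{qk}(p),\qquad \sum_k|\gamma_{qk}|\varphi_{qk}(p)=|G_{qp}|,$$

with integers $|\gamma_{qk}|<2^\tau$ and Boolean functions $\varphi_{qk}$. For (i), use one label indicator per nonzero entry. For (ii), use the $2\tau$ given formulas, with signed powers of two as coefficients.

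Begin the body with TEST, which passes because $r=0$, and which sets $r$ to $\mu$. For each row $q$, append:

1. UNIT and MUL$(-2^{-\tau-\kappa-1}g_q)$;
2. for each $k$: FETCH, a selector for $\varphi_{qk}$, and MUL$(2^{-\tau-1}\gamma_{qk})$;
3. TEST.

In the run $\xi^p(\theta_p)$, the register $r$ starts each row at $\mu=2^{-\kappa}$. Its total variation is at most $\mu/2$ in each of steps 1 and 2. Hence $0\le r\le2^{1-\kappa}$, and Proposition 1 applies.

At the final TEST of row $q$, this run has

$$r^p=2^{-\kappa}\left(1-2^{-\tau-\kappa-1}g_q+2^{-\tau-1}G_{qp}\theta_p\right).$$

Summing over the $2^\kappa$ labels gives

$$\sum_p r^p=1+2^{-\tau-\kappa-1}(G\theta-g)_q. \tag{9}$$

The checks therefore hold exactly when $G\theta\le g$, which proves the isomorphism.

Loading takes $O(P\kappa)$ stages. Steps 1 and 3 take $O(\tau+\kappa)$ stages per row, and each term takes $O(\tau)$ stages besides its selector. Lemma 3 gives both bounds on $N$. In case (i), the word is written directly from the digits of the data and of the numbers $\alpha_p$ and $\alpha_p^2$. ∎

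*Remark 1* Part (ii) allows a horizon much smaller than the number of nonzero entries. For example, take the dense $P\times P$ matrix $G_{qp}=(-1)^{\sum_jq_jp_j}$ and any integer $g$ with $\|g\|_\infty\le P$. Parity has formulas of depth $O(\log\kappa)$, so a horizon of $P\log^{O(1)}P$ suffices.

### 4.2 Removing the Schedule

Lemma 1 can also be used to read the whole program out of the initial state.

**Theorem 2** *There is one plant, with $n=49$, $m=48$ and $l=1$, and one constant right-hand side with the following property. Every rational polytope is affinely isomorphic to the set of admissible affine policies for some horizon $N$ and initial state $x$. The horizon obeys the bounds of Theorem 1, and $x$ has dyadic entries with $O(N)$ bits. The constraint sets are compact, and the terminal set is admissible and robustly invariant under $u=0$.*

*Proof* For each instruction $I$, add to $\Sigma$ two undisturbed states $(a^I,h^I)$ and two inputs that give their next values. Constrain all four to $[0,1]$, and require the new states to vanish at stage $N$.

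Impose (6) on each pair with $\mu=1$ and with time reversed. That is, the current pair plays the role of $(a^+,h^+)$ and the next pair plays the role of $(a,h)$. The digit at stage $i$ is then $\beta_i^I=(4a_i^I-a_{i+1}^I)/3$. In the constraints of $\Sigma$, replace $b_i$ by

$$b^\emptyset+\sum_I\beta_i^I\,(b^I-b^\emptyset). \tag{10}$$

All constraints are now time-invariant linear inequalities in the enlarged state and input.

Let $I_0\cdots I_{N-1}$ be the program from Theorem 1. For each $I$, define a label $p$ of length $N$ by setting $p_{N-i}=1$ exactly when $I_i=I$. Start $(a^I,h^I)$ at $(\alpha_p,\alpha_p^2)$, and start the original states at zero.

By Lemma 1, the added states and inputs have exactly one admissible trajectory, whatever the disturbances. Along it, (10) equals $b^{I_i}$. The admissible policies are therefore those of Theorem 1, extended by fixed inputs.

On the terminal set, $u=0$ makes every $\beta^I$ zero and satisfies (6). Then (10) equals $b^\emptyset$, so all constraints hold, and the next state is again in the terminal set. ∎

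## 5 Computational Consequences

To apply the construction to numerical methods, we must show that small constraint violations are not amplified exponentially along the horizon. An *$\varepsilon$-run* is defined like a run, except that each condition may be violated by $\varepsilon$. The following estimate is proved in Appendix A.3. Distances are measured in the maximum norm over all stages.

**Lemma 4** *There is an absolute constant $c_0$ such that, for every program:*

*(i) every $\varepsilon$-run for $\omega=0$ is within $N^{c_0}\varepsilon$ of zero;*

*(ii) every $\varepsilon$-run for $\omega^p$ is within $N^{c_0}\varepsilon$ of $\xi^p(t)$, where $t$ is the point of $[0,1]$ nearest to $2^\kappa w_N$.*

### 5.1 Reduction from Linear Programming

Say that an algorithm *solves the control problem to accuracy $\varepsilon$* if it either reports correctly that no admissible affine policy exists, or returns the last control law $u_{N-1}(\cdot)$ of an $\varepsilon$-admissible affine policy.

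**Corollary 1** *Let $\chi\ge1$. Suppose that the control problem for $\Sigma$, with $x_0=0$ and schedules drawn from the vectors $b^I$, can be solved to every accuracy $\varepsilon\in(0,1)$ in time $N^\chi\log^{O(1)}(N/\varepsilon)$. Then, for every polytope (4), time*

$$K^\chi\big(\tau+\log(K/\varepsilon)\big)^{O(1)}$$

*suffices either to report correctly that $\mathcal P$ is empty, or to find $\theta\in[0,1]^P$ with $G\theta\le g+\varepsilon\mathbf 1$.*

*Proof* Apply the algorithm with accuracy $\varepsilon'$ to the schedule of Theorem 1(i). A report of infeasibility transfers to $\mathcal P$.

Otherwise, let $\xi(\omega)$ be the trajectory of the policy found. Let $\theta_p$ be the point of $[0,1]$ nearest to $2^\kappa w_N(\omega^p)$. These numbers can be computed from the last control law in $O(N)$ operations. Since the policy is affine,

$$\xi\Big(\sum_p\omega^p\Big)=\sum_p\xi(\omega^p)-(P-1)\,\xi(0).$$

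By Lemma 4, this is within $2PN^{c_0}\varepsilon'$ of $\sum_p\xi^p(\theta_p)$. It also satisfies $r\le1+\varepsilon'$ at every TEST. Equation (9) now gives

$$G\theta-g\le2^{\tau+\kappa+1}(1+2PN^{c_0})\,\varepsilon'\mathbf 1 .$$

As $P=2^\kappa\le N$, it suffices to take $\varepsilon'=2^{-\tau}N^{-c_1}\varepsilon$ for an absolute constant $c_1$. ∎

Thus any exponent attained for this one plant is attained for general sparse linear programs with bounded variables, measured by their number of nonzero entries.

### 5.2 A Quadratic Barrier

The construction also makes all the stored responses evaluate a formula on their labels at the same time. We combine this with the familiar device of splitting the variables into two halves. The use of general formulas and branching programs for quadratic barriers follows Abboud et al. [1].

**Theorem 3** *There is an absolute constant $c_2$ with the following property. Let $0<\delta\le1$. Suppose that, for $\Sigma$ with $x_0=0$ and schedules drawn from the vectors $b^I$, an algorithm distinguishes the following cases in time $O(N^{2-\delta})$:*

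*(a) an admissible affine policy exists;*

*(b) for some disturbance sequence, every input sequence violates a constraint by more than $N^{-c_2}$.*

*Then satisfiability of Boolean formulas with $k$ variables and size $L\ge k$ can be decided in time $2^{(1-\delta/2)k}L^{O(1)}$.*

*Proof* Put $\kappa=\lceil k/2\rceil$ and write the formula as $F(p,q)$ with $p,q\in\{0,1\}^\kappa$. By Spira's theorem [17], an equivalent formula of depth $O(\log L)$ can be found in polynomial time.

For each $q$, append to the body UNIT, a selector for $F(\cdot,q)$, and VETO. By Lemma 3, both the horizon and the construction time are at most $2^\kappa L^{O(1)}$. In every run $\xi^p(t)$, the register $r$ is zero, and at the VETO for $q$ we have

$$y_1=2^{-\kappa}F(p,q).$$

If $F$ is unsatisfiable, all checks pass, and Proposition 1 gives (a).

Suppose instead that $F(p,q)=1$, and take a disturbance sequence that produces $\omega^p$. An input sequence with violations at most $\varepsilon$ gives an $\varepsilon$-run with $y_1\le\varepsilon$ at the VETO for $q$. By Lemma 4,

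$$N^{-1}\le2^{-\kappa}\le(1+N^{c_0})\,\varepsilon .$$

Hence (b) holds with $c_2=c_0+3$. The assumed algorithm therefore decides satisfiability in time $2^{(2-\delta)\kappa}L^{O(1)}$. ∎

*Remark 2* Theorem 3 is an unconditional reduction. It gives a lower bound under the hypothesis, considered in [1], that formulas of size $2^{o(k)}$ admit no satisfiability algorithm running in time $(2-\eta)^k$ with $\eta>0$. We do not assume the exponential time hypothesis or its strong form, for which refutations have been reported [19]. To our knowledge, those algorithms do not extend to general formulas of this size.

*Remark 3* Case (b) excludes even controllers that know the disturbances in advance. The barrier therefore applies to every policy class containing the affine policies. Since the disturbance is scalar, it also applies to formulations based on Euclidean balls. With the disturbance removed, minimizing the total constraint violation for $\Sigma$ is a linear program of bounded treewidth. It can be solved to inverse polynomial accuracy in expected time $N\log^{O(1)}N$ [8].

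*Remark 4* Soft constraints, as in [10, Sec. 2.4], do not remove the barrier. Use the nominal cost $\frac12\sum_i\|v_i\|_2^2$ and a linear penalty of weight $100N^{c_2+1}$ on each violation. The optimal value is at most $24N$ in case (a), and at least $100N$ in case (b). Estimating it within a factor of two separates the cases.

## 6 The Smallest State Dimension

### 6.1 Two States Suffice

If the matrices may vary with time, labels can be replaced by directions in the plane. In this subsection $G$ and $g$ may be real, and $P$ need not be a power of two.

**Theorem 4** *For every polytope $\mathcal P=\{\theta\in[0,1]^P\mid G\theta\le g\}$ there is a system*

$$x_{i+1}=x_i+B_iu_i+E_id_i,\qquad x_0=0,$$

*with $n=2$, $m=7$, $l=1$ and horizon $N=O(K)$, such that $\mathcal P$ is the projection of the set of admissible affine policies onto the first components of the nominal inputs at $P$ distinct stages. The constraints are $x_N=0$ and, writing $u_i=(t,f_1,\dots,f_6)$,*

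$$|f_k|\le\ell_k(t),\qquad \ell_k(t):=\begin{cases}t,&k\le3,\\1-t,&k>3.\end{cases} \tag{11}$$

*Proof* Turn each inequality into an equation using a suitably scaled slack variable in $[0,1]$. Give every occurrence of a variable its own copy, and link the copies by a chain of equations. This enlarges $K$ by a constant factor. It therefore suffices to treat $\{\theta\in[0,1]^P\mid G\theta=g\}$, where $G$ has $Q$ rows and at most three nonzero entries per column.

Let $G^+$ and $G^-$ be the positive and negative parts of $G$. Each of the following systems is equivalent to $G\theta=g$:

$$G^+\theta+G^-(\mathbf 1-\theta)=g+G^-\mathbf 1,\qquad G^-\theta+G^+(\mathbf 1-\theta)=G^+\mathbf 1-g.$$

Together they consist of $2Q$ equations

$$\sum_{(p,k):\,J(p,k)=j}\gamma_{pk}\,\ell_k(\theta_p)=\lambda_j,\qquad 0\le j<2Q. \tag{12}$$

Here $0\le p<P$, and $J$ records the equation in which a term occurs. For $k\le3$, the weight $\gamma_{pk}=\gamma_{p,k+3}$ is the absolute value of the $k$th nonzero entry of column $p$. Missing entries receive weight zero and arbitrary $J$. For every $\theta$,

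$$\sum_{p,k}\gamma_{pk}\ell_k(\theta_p)=\sum_{q,p}|G_{qp}|=\sum_j\lambda_j. \tag{13}$$

Take the pairwise nonparallel unit vectors $\nu_j=(j^2-1,\,2j)/(j^2+1)$. At stage $j<2Q$, set $B_j=0$ and $E_j=\lambda_j\nu_j$. At stage $2Q+p$, set

$$E_{2Q+p}=0,\qquad B_{2Q+p}\,u=\sum_k\gamma_{pk}f_k\,\nu_{J(p,k)}.$$

The horizon is $N=2Q+P$.

Suppose that $\theta\in[0,1]^P$ solves (12). Use $u=0$ in the first $2Q$ stages. At stage $2Q+p$, use $t=\theta_p$ and $f_k=-\ell_k(\theta_p)d_{J(p,k)}$. This policy satisfies (11) and gives $x_N=0$.

Conversely, take an admissible affine policy. At stage $2Q+p$, let $\theta_p$ be the nominal value of $t$, and let $f_{pk}^j$ be the coefficient of $d_j$ in $f_k$. Averaging (11) over a disturbance sequence and its negative, and then maximizing, gives

$$\sum_j|f_{pk}^j|\le\ell_k(\theta_p).$$

In particular, $\theta_p\in[0,1]$. The terminal constraint gives $\lambda_j\nu_j=-\sum_{p,k}\gamma_{pk}f_{pk}^j\nu_{J(p,k)}$. Take the inner product with $\nu_j$, take absolute values, and sum over $j$. By (13),

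$$\sum_j|\lambda_j|\le\sum_{j,p,k}\gamma_{pk}|f_{pk}^j|\,|\langle\nu_j,\nu_{J(p,k)}\rangle|\le\sum_{j,p,k}\gamma_{pk}|f_{pk}^j|\le\sum_j\lambda_j .$$

Equality must hold throughout. Since distinct directions are nonparallel, $\gamma_{pk}f_{pk}^j=0$ unless $J(p,k)=j$. The terminal constraint then shows that each left-hand side of (12) is at least $\lambda_j$. By (13), all the equations hold. ∎

### 6.2 Problems That Are Not Universal

The following lemma expresses the restriction that the state imposes on an undisturbed problem.

**Lemma 5** *Consider an undisturbed, possibly time-varying, linear system with $n$ states, a fixed initial state and convex stage constraints. Let $f_1,\dots,f_M$ be affine functions, each depending on the variables of one stage, with at most $s$ per stage and $M\ge2n+s+1$. Suppose that, on admissible trajectories, any $n+1$ of their values determine the others. Then the set of attained vectors $(f_1,\dots,f_M)$ has dimension at most $n$.*

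*Proof* Choose the first $t$ for which at least $n+1$ functions belong to stages before $t$. At most $n+s$ do, so at least $n+1$ belong to the remaining stages.

If two admissible trajectories share $x_t$, follow the first until stage $t$ and the second afterwards. The result is admissible. It agrees with each original trajectory on $n+1$ of the functions, and hence on all of them. Thus $x_t$ determines $f$. Both are affine functions on a convex set, so the image of $f$ has dimension at most $n$. ∎

**Proposition 2** *(i) For fixed $n$ and $s$, some rational polytope is not affinely isomorphic to the set of admissible input sequences of any undisturbed problem with $n$ states and at most $s$ inequalities per stage, including the terminal stage.*

*(ii) Some rational polytope in $[0,1]^6$ cannot be obtained with $n=1$ by projecting the admissible affine policies onto nominal input components at six distinct stages. This holds for any $m$, $l$ and $N$, and for any time-varying data in (1)–(2).*

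*Proof* For (i), take a rational polytope of dimension $n+1$ with at least $2n+s+1$ facets, any $n+1$ of whose normals are linearly independent. If it were isomorphic to such a set, each facet would be defined by a constraint row. The slacks of these rows would contradict Lemma 5.

For (ii), we suppress time indices on the matrices. We claim that $\mathbf v$ extends to an admissible affine policy exactly when there are scalars $\rho_i$ and vectors $\zeta_i\in\mathbb R^m$ with $\rho_0=0$ and

$$\begin{aligned}
\rho_{i+1}&\ge|A\rho_i+B\zeta_i|+\operatorname{abs}(E)\mathbf 1,\\
b_i&\ge C\hat x_i+Dv_i+\operatorname{abs}(C\rho_i+D\zeta_i),\\
z&\ge Y\hat x_N+\operatorname{abs}(Y)\rho_N .
\end{aligned} \tag{14}$$

Given a policy, put $\rho_i=\sum_k|x_i^k|$ and $\zeta_i=\sum_k\operatorname{sign}(x_i^k)u_i^k$. Then (14) follows from the dynamics, (3) and the triangle inequality. Conversely, use $u_i=v_i+\zeta_i(x_i-\hat x_i)/\rho_i$, with $u_i=v_i$ when $\rho_i=0$. This policy is affine in the disturbances. Induction gives $|x_i-\hat x_i|\le\rho_i$, so it is admissible.

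System (14) is an undisturbed convex problem with two states $(\hat x,\rho)$ and inputs $(v,\zeta,\rho^+)$. Now consider the vectors $(\psi(1),\dots,\psi(6))\in[0,1]^6$, where $\psi$ is a polynomial of degree at most two. They form a polytope of dimension three in which any three coordinates determine the rest. Lemma 5, with $n=2$ and $s=1$, excludes it. ∎

*Remark 5* System (14) describes a homothetic tube in the sense of [15]. Other special properties of affine policies for scalar systems are established in [4].

## 7 Conclusions and Future Work

The decomposition in [10] makes interior-point iterations cheaper, but it places no restriction on the affine type of the policy set. One plant produces every rational polytope. With time-varying right-hand sides, its control problem contains sparse linear programming at nearly linear overhead, and it faces a conditional quadratic barrier that the undisturbed problem does not.

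These are worst-case results. The constructions contain many implicit equalities, and the computational statements require inverse polynomial accuracy. They say nothing about a fixed constraint margin. Theorem 2 also uses an initial state of very high precision, so we do not claim the conclusions of Section 5 for constant schedules and initial states of logarithmic bit length.

It would be useful to decide whether that last case is easier. Another open question is how far the state dimensions 13 and 49 can be reduced while the matrices remain fixed.

## A Proofs of the Technical Lemmas

### A.1 Exact Recovery of the Digits (Proof of Lemma 1)

Write $\beta_j=(4a_j-a_{j-1})/3$. If $\mu=0$, then every $\beta_j$ and every $a_j$ vanishes. The sequence $16^jh_j$ is nondecreasing and starts and ends at zero, so it vanishes too. The zero sequence satisfies (6).

If $\mu>0$, we may assume by homogeneity that $\mu=1$. Combine the last two inequalities of (6) with weights $1-\beta_j$ and $\beta_j$, and subtract $16a_j^2=(a_{j-1}+3\beta_j)^2$. This gives

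$$16(h_j-a_j^2)\ge(h_{j-1}-a_{j-1}^2)+3\beta_j(1-\beta_j).$$

Thus $16^j(h_j-a_j^2)$ is nondecreasing, and it is zero at both ends. It follows that $h_j=a_j^2$ and $\beta_j\in\{0,1\}$ for all $j$. Since $a_\kappa=3\sum_j\beta_j4^{j-\kappa-1}=\alpha_p$, uniqueness of finite base-four expansions gives $\beta_j=p_j$.

Conversely, put $a_j=(a_{j-1}+3p_j)/4$ and $h_j=a_j^2$. These numbers lie in $[0,1]$ and have the required endpoints. The slacks in the last two inequalities of (6) are $6a_{j-1}p_j$ and $6(1-a_{j-1})(1-p_j)$, both nonnegative. ∎

### A.2 Construction of Selectors (Proof of Lemma 3)

For the indicator of a label $p^*$, use one scan. At digit $j$, perform SWITCH, then SWAP if $p_j^*=1$, and then DROP. These operations fix $e_1$ if $p_j=p_j^*$ and send it to zero otherwise.

For formulas, we use Barrington's theorem [2] in the following form. From a formula of depth $\Delta$ one can construct, in time polynomial in $4^\Delta\kappa$, a list of at most $4^\Delta$ triples $(j,\pi^0,\pi^1)$. Here $j$ is the index of a variable, and $\pi^0,\pi^1$ are permutations of five symbols. The ordered product of the permutations $\pi^{p_j}$ is the identity when the formula is false at $p$, and a five-cycle when it is true.

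Apply this to the negation of $\varphi$. A five-cycle has no fixed point, so the product takes $e_1$ to a vector with first coordinate $\varphi(p)$.

It remains to implement each triple. SWAP and ROTATE generate all permutations of five coordinates, so any unconditional permutation takes $O(1)$ stages. Apply $\pi^0$, and then apply $\pi^1(\pi^0)^{-1}$ conditionally on $p_j=1$. The latter is a product of at most four transpositions, each conjugate to $S$, and the conjugating permutations can be applied unconditionally. A conditional $S$ is one scan with SWITCH at digit $j$ and PASS elsewhere. Each triple therefore takes $O(\kappa)$ stages. ∎

### A.3 Propagation of Errors (Proof of Lemma 4)

We use the following consequence of the sensitivity theorem in [5]. Let $H$ be an integer matrix with $k$ columns, all of whose subdeterminants have absolute value at most $\Gamma$. If $H\zeta\le f$ is feasible and $H\zeta'\le f+\eta\mathbf 1$ with $\eta\ge0$, then some solution of $H\zeta\le f$ satisfies $\|\zeta-\zeta'\|_\infty\le k\Gamma\eta$.

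Compare the given $\varepsilon$-run with the exact run named in the lemma. All implied constants below are absolute.

*Loading.* During loading, $y$ is only overwritten, copied or halved, so its error is $O(N\varepsilon)$. The registers $\mu,\bar a,\bar h$ are only copied or increased by $y_1$, and after loading they are only copied. Their errors are therefore $O(N^2\varepsilon)$ over the whole horizon.

Every increment of $w$ is within $O(N\varepsilon)$ of zero, with one exception in case (ii). There, the increment at the CHOOSE in block $p$ is within $O(N\varepsilon)$ of $[0,2^{-\kappa}]$. With the stated choice of $t$, the error in $w$ is thus $O(N^2\varepsilon)$ at every stage.

*Scans.* Outside scans, $a$ and $h$ are within $O(N\varepsilon)$ of zero, because they have only been copied since the initial stage or the last CLOSE.

Within a scan, record $(a,h)$ at the start and after each digit step. These $2\kappa+2$ numbers satisfy the system of Lemma 1, with the exact mass and endpoint, up to $O(N^2\varepsilon)$. The exact mass is zero in case (i) and $2^{-\kappa}$ in case (ii).

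After clearing denominators, this system has an integer matrix whose rows have bounded Euclidean norm. Hadamard's inequality bounds its subdeterminants by $2^{O(\kappa)}=N^{O(1)}$. Its exact solution is unique by Lemma 1. The sensitivity theorem therefore bounds the errors in $a$, $h$ and $\beta$ throughout the scan by some $\eta=N^{O(1)}\varepsilon$, and we may take $\eta\ge N^2\varepsilon$. The same bound holds for every scan, since it does not depend on errors made in earlier scans.

*Working registers.* At a SWITCH, one of $\beta$ and $\mu-\beta$ vanishes in the exact run, and so it is $O(\eta)$ in the $\varepsilon$-run. The corresponding condition places $y^+$ within $O(\eta)$ of the correct permutation of $y$.

Every other instruction of the body, up to an error $\varepsilon$, either overwrites $y$ from $\mu$ or $w$, or applies a linear map of maximum norm at most one. Errors in $y$ therefore accumulate additively and remain $O(N\eta)$.

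Finally, $r$ is only copied, reset to $\mu$, or changed by $\pm y_1$, so its error is $O(N^2\eta)$. Since $N\ge2$, all these bounds are at most $N^{c_0}\varepsilon$ for an absolute constant $c_0$. ∎
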